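\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\capt}{\operatorname{cap}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hh}{\hat h}

\title{An Instance-Optimal Defense Against Control\\ in Fractional Liquid Democracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liquid democracy can be rigged by an agent who pays to redirect delegations or to bribe voters. When voters name several delegates, the damage depends on the rule that unravels the delegations. We show that one polynomial-time rule, which knows the costs and may split votes, is exactly optimal on every election in which all votes can reach a ballot. At every exchange rate between money and votes, it minimizes the agent's largest profit (votes moved minus payment) among all rules that honor the delegations. This profit is given by a minimum cut. In contrast, every rule that computes a voter's ballot only from the part of the graph she can reach has elections where one redirection moves a quarter of the votes, while it moves at most two under our rule. For attacks by redirection and a bounded number of distinct ballots, we also give nearly optimal rules that protect individual ballots or, with unit costs and boundedly many delegates per voter, do not split votes.
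\end{abstract}

\section{Introduction}

Liquid democracy lets each member of a community either cast a ballot or hand her vote to people she trusts, who may hand it on in turn. This saves effort, but it also creates targets. One delegation may carry thousands of votes, and whoever changes it takes them all.

Alouf-Heffetz, Inamdar, Jain, More, and Talmon~\cite{source} formalized this threat. In their model a voter may name several delegates, an unraveling function turns the delegates' ballots into her own, and a controller pays to redirect delegation arcs. They show that successful control is often NP-hard to find. Their broader concern is how vulnerable liquid democracy is to outside influence, and hardness answers this only in part, since it does not bound the harm that can be done in a given election. Here we ask how small that harm can be made by choosing how delegations are unraveled.

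There is an evident limit. A controller who buys every arc leaving a group of delegating voters owns their votes under any rule that honors delegations. It is not evident that a rule can meet this limit. The rule must guard all groups against all budgets at once. It also sees only the manipulated graph, so its attempts to reroute votes can themselves be exploited.

Our main result is that the limit is met exactly, by one rule on all elections in which every vote can reach a ballot. The \emph{balanced rule} splits votes among delegates so that the numbers of votes carried per unit of cost are lexicographically as small as possible. Suppose the controller regards one unit of cost as worth $\lambda$ votes. For every $\lambda>0$, no attack on the balanced rule is more profitable than cutting off the best group, and that attack works against every rule (Theorems~\ref{thm:capture} and~\ref{thm:main}). The rule needs the costs, but not $\lambda$ or the budget. The result allows any number of candidates, cycles in the graph, bribery as well as redirection, and a computationally unbounded controller.

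We then examine each feature of this result.
\begin{itemize}
\item With a hard budget, no rule is optimal on all elections. The balanced rule concedes at most the concave envelope of the evident limit. For unit costs, this is best possible up to a factor of $3$ over a natural family of elections (Theorem~\ref{thm:budget}).
\item The rule has to be global. Every local rule, including the three unraveling functions of~\cite{source}, can be worse by a factor linear in the number $n$ of voters (Theorem~\ref{thm:local}).
\item Splitting can be avoided. With unit costs, bounded out-degree, and $t\ge2$ distinct ballots, this costs a factor $\Theta(\log t)$ in the change of any one ballot's count (Theorems~\ref{thm:conflower} and~\ref{thm:conf}).
\item Individual ballots, and not only the tally, can be protected against redirections, within a factor $O(\log n)$ for fixed $t$ (Theorem~\ref{thm:individual}).
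\item The choice of rule matters on typical graphs. In uniformly grown graphs with three delegates per delegating voter and turnout below $1/9$, constantly many redirections are likely to decide the election under the approval function. Under the balanced rule, moving a constant fraction of the votes takes $\Omega(n)$ redirections (Theorem~\ref{thm:random}).
\end{itemize}

\section{Related Work}

Since Bartholdi, Tovey, and Trick~\cite{btt}, resistance to control has mostly meant computational hardness; see~\cite{survey}. For liquid democracy this approach is taken in~\cite{source} and, for control of voting power, in~\cite{costs}. Bentert et al.~\cite{bentert} show that it is NP-hard to make a candidate win under all resolutions of the delegations by editing few arcs. These works study the controller's problem, whereas we optimize the rule.

Closest in spirit is the work of G\"olz et al.~\cite{fluid}, who resolve multiple delegations by a confluent or splittable flow that minimizes the largest voting weight. They name bribery as one motivation. A bound on the weights, however, does not limit how much a recomputed solution changes when the graph is manipulated.

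Lexicographically optimal flows go back to Megiddo~\cite{megiddo}; see also Frank and Murota~\cite{fm}. Lee, Misra, and Rubenstein~\cite{lee} use them to limit the traffic lost when links of a fixed routing are attacked. Flows also limit Sybil votes~\cite{sumup} and give Lipschitz graph statistics~\cite{rs}, and our exchange lemma is a lexicographic version of the ripple arguments of Granot and Veinott~\cite{gv}. So the flow itself is not new. What is new, as far as we know, is the exact bound on its response to a manipulated input, and hence its optimality among all rules on each election. Other borrowed techniques are credited where they are used.

\section{Resisting Control}

We first fix what is being compared, and then give the formal model.

\subsection{Liquid Democracy and the Choice of a Defense}

A comparison of defenses depends on three choices:
\begin{itemize}
\item The rules: we allow every rule that counts each deliverable vote and supports only candidates approved by someone whom the voter transitively trusts.
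\item The actions: we allow the redirections of~\cite{source}, and also bribery of voters.
\item The harm: we count the ballots by which the final profile changes. This measure applies to every anonymous voting rule, single-winner or multiwinner.
\end{itemize}

\subsection{Formal Model}

We write $x^+=\max\{x,0\}$. The model consists of the following parts.
\begin{itemize}
\item An \emph{election} $\E$ has a directed \emph{delegation graph} on a set $V$ of $n$ voters; loops and parallel arcs are allowed. A voter without out-arcs is \emph{active} and has a \emph{ballot}, a nonempty set of candidates. The other voters are \emph{passive}. We let $t$ be the number of distinct ballots of active voters.

\item Each arc has a positive integer cost, and each voter has a cost that is a positive integer or $\infty$. The election is \emph{bribery-free} if all voters cost $\infty$, as in~\cite{source}. It has \emph{unit costs} if, in addition, all arcs cost $1$.

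\item A voter is \emph{stranded} if she cannot reach an active voter. We assume throughout that the election under attack has no stranded voters. An attack may create some.

\item An \emph{unraveling rule} maps an election to a probability distribution over ballots for each voter. Active voters keep their ballots, and stranded voters get the empty ballot. Any other voter gets a nonempty set of candidates, each approved by an active voter whom she can reach. The \emph{tally} $T_b$ is the expected number of voters with ballot $b$. Equivalently, votes are split and $T_b$ is a fractional count.

\item An \emph{attack} buys a set $X$ of arcs and voters of finite total cost $\cost(X)$. Each bought arc gets an arbitrary head and keeps its cost. Each bought voter submits an arbitrary ballot or arbitrary new out-arcs, with arbitrary costs. The rule is then applied to the new election $\E'$, giving a tally $T'$. The attack \emph{moves}
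\[
\sum_b (T_b-T'_b)^+=n-\sum_b\min\{T_b,T'_b\}
\]
votes. Its \emph{profit} at rate $\lambda>0$ is this number minus $\lambda\cost(X)$.

\item The set $X$ \emph{captures} a voter if every path from her to an active voter, endpoints included, meets $X$. Let $\capt(X)$ be the number of captured voters, and define
\[
h(k)=\max_{\cost(X)\le k}\capt(X),\qquad
\Delta(\lambda)=\max_X\bigl(\capt(X)-\lambda\cost(X)\bigr),
\]
\[
\hh(k)=\inf_{\lambda>0}\bigl(\Delta(\lambda)+\lambda k\bigr).
\]
Thus $\hh$ is the least concave function above $h$, and $\hh(0)=0$.
\end{itemize}

Let $\partial S$ be the set of arcs leaving $S$. In a bribery-free election, $X$ contains all arcs leaving the set it captures, and $\partial S$ captures $S$ whenever $S$ consists of passive voters. So there we may define $h$ and $\Delta$ using $|S|$ and $\cost(\partial S)$, over sets $S$ of passive voters.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textsc{Optimal Defense}\\
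\textbf{Question:} Is there an unraveling rule under which, for every election and every $\lambda>0$, the largest profit of an attack is no greater than under any other rule?}}
\end{center}

\begin{example}
Voters $x$ and $y$ delegate to active voters with ballots $\{c_1\}$ and $\{c_2\}$, respectively. Ten voters delegate only to $x$, and ten more to both $x$ and $y$. With unit costs, $h(1)=\hh(1)=11$. If each voter takes the union of her delegates' ballots, redirecting the arc of $x$ to the other active voter moves $21$ votes. If votes are split evenly, it moves $16$. The balanced rule sends the second group through $y$, and no redirection moves more than $11$.
\end{example}

A rule is \emph{local} if a voter's distribution depends only on the part of the election reachable from her, including its names, costs, and ballots. A rule is \emph{confluent} if it deterministically selects one delegate for each non-stranded passive voter, so that the selections lead to active voters, and each voter copies the ballot of her selected delegate. Table~\ref{tab} collects our bounds.

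\begin{table}[ht]
\centering\footnotesize
\caption{Harm done by the best attack. Lower bounds marked $*$ hold on some elections, and the others on all. Upper bounds marked $a$ assume unit costs and out-degree at most $r$; those marked $b$ assume a bribery-free election.}\label{tab}
\medskip
\begin{tabular}{l|l|l}
\hline
Measure & Lower bound & Upper bound\\\hline
Profit at rate $\lambda$ & $\Delta(\lambda)$ (Thm~\ref{thm:capture}) & $\Delta(\lambda)$ (Thm~\ref{thm:main})\\
Votes moved, budget $k$ & $h(k)$ (Thm~\ref{thm:capture}) & $\hh(k)$ (Thm~\ref{thm:main})\\
Votes moved, local rules & $\Omega(n)\,\hh(1)$ $^*$ (Thm~\ref{thm:local}) & \\
One ballot's count, confluent rules & $\Omega(\log t)\,\hh(1)$ $^*$ (Thm~\ref{thm:conflower}) & $O(r\log 2t)\,\hh(k)$ $^a$ (Thm~\ref{thm:conf})\\
Individual ballots changed & $h(k)$ (Thm~\ref{thm:capture}) & $O(t\log 2t\log n)(\hh(k)+1)$ $^b$ (Thm~\ref{thm:individual})\\\hline
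\end{tabular}
\end{table}

\begin{remark}
The union, approval, and GreedyMRC functions of~\cite{source} define local rules on acyclic graphs. Theorems~\ref{thm:local} and~\ref{thm:random} use only acyclic graphs against them, so it does not matter how they are extended to cycles.
\end{remark}

\begin{remark}
Our upper bounds remain valid if the controller must keep the graph acyclic or may redirect only along a social network, since this only removes attacks.
\end{remark}

\section{Impossibility Results}

We start with the limit that binds all rules. An \emph{outsider} is an active voter $v^\star$ with no in-arcs and with ballot $\{c^\star\}$, where no other active voter approves $c^\star$. The hard instances of~\cite{source} all have one.

\begin{theorem}\label{thm:capture}
Under every rule, for every election and every set $X$ of finite cost, some attack that buys $X$ moves at least $\capt(X)$ votes. Hence a profit of $\Delta(\lambda)$ is always attainable. If there is an outsider $v^\star\notin X$, the attack can be chosen to create no cycle and to raise the approval score of $c^\star$ by at least $\capt(X)$.
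\end{theorem}

\begin{proof}
Turn each bought arc into a loop, and let each bought voter delegate only to herself. All captured voters become stranded, so the count of the empty ballot rises from $0$ to at least $\capt(X)$.

For the last statement, point the bought arcs and voters to $v^\star$ instead. Each captured voter now reaches $v^\star$ and no other active voter, so she gets $\{c^\star\}$. Before the attack, only $v^\star$ approved $c^\star$.
\end{proof}

The bound $h(k)$ cannot be met on all elections. Take $M\ge3$ passive voters who all delegate to one another, and two active voters $a_1,a_2$ with ballots $\{c_1\},\{c_2\}$. In $\E_i$, two of the passive voters also have an arc to $a_i$. With unit costs, $h(1)=0$. Indeed, under a rule that prefers $a_i$ whenever she is reachable, no single redirection moves a vote in $\E_i$. But one election lies a single redirection from both $\E_1$ and $\E_2$, so every rule concedes $M/2$ votes on one of them. The next theorem shows that the concave envelope is forced in general.

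\begin{theorem}\label{thm:budget}
Let $\E$ have unit costs and an outsider $v^\star$. Let $\mathcal F(\E)$ be the family of elections obtained by redirecting any set of arcs of $\E$ to $v^\star$. For every rule and integer $k\ge1$, there is an election in $\mathcal F(\E)$ in which at most $k$ redirections raise the score of $c^\star$ by at least $\hh(k)/3$, where $\hh$ refers to $\E$.
\end{theorem}

\begin{proof}
If $h(k)\ge\hh(k)/3$, apply Theorem~\ref{thm:capture}. Otherwise $(k,\hh(k))$ is a convex combination of two points $(|\partial S_0|,|S_0|)$ and $(K,|S|)$, where $|\partial S_0|\le k<K=|\partial S|$. The second point has weight at most $k/K$. Hence $\hh(k)\le h(k)+k|S|/K$, and so $k|S|/K\ge2\hh(k)/3$.

Redirect $\partial S$ to $v^\star$ in $\lceil K/k\rceil\le2K/k$ batches of at most $k$ arcs. By Theorem~\ref{thm:capture}, the score of $c^\star$ rises by at least $|S|$ in total. Some batch therefore raises it by at least $k|S|/(2K)\ge\hh(k)/3$.
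\end{proof}

Local rules are far from this bound. The construction follows the lower bounds for directed oblivious routing~\cite{oblivious}.

\begin{theorem}\label{thm:local}
For every local rule and every odd $n\ge5$, there is an acyclic election with $n$ voters, unit costs, two candidates, and out-degree at most two, in which $\hh(1)\le2$ but one redirection moves more than $n/4$ votes without creating a cycle.
\end{theorem}

\begin{proof}
Write $n=2N+3$. Let $a_1,a_2$ be active with ballots $\{c_1\},\{c_2\}$. For $1\le i,j\le N$, let $v_{ij}$ delegate to voters $x_i$ and $y_j$. Suppose that $x_i$ delegates to $a_1$ and $y_j$ to $a_2$. By locality, this determines the probabilities $P_{ij}$ and $Q_{ij}$ that $v_{ij}$ gets $\{c_1\}$ and $\{c_2\}$, and $P_{ij}+Q_{ij}\le1$.

For a fixed $i$, take the election on $a_1,a_2,x_i$ and all $y_j$ and $v_{ij}$, in which $x_i$ and all $y_j$ delegate to $a_2$. Every passive voter gets $\{c_2\}$. Redirecting the arc of $x_i$ to $a_1$ moves at least $1+\sum_j(1-Q_{ij})$ votes. Symmetrically, for a fixed $j$, there is an election in which one redirection moves at least $1+\sum_i(1-P_{ij})$ votes. These $2N$ numbers average at least $1+N/2>n/4$.

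In the first kind of election, sending each $v_{ij}$ through $y_j$ puts at most two votes on every arc. So $|S|\le2|\partial S|$ for every set $S$ of passive voters, and $\hh(1)\le2$. The second kind is symmetric.
\end{proof}

Forbidding split votes also has a price. Here we adapt the harmonic example for confluent flows~\cite{chen}.

\begin{theorem}\label{thm:conflower}
For every $t\ge2$, there is an acyclic election with unit costs, out-degree at most two, and $t$ distinct singleton ballots, such that under every confluent rule some redirection lowers one ballot's count by more than $\frac12(\ln t)\,\hh(1)$.
\end{theorem}

\begin{proof}
Take voters $(i,j)$ for $1\le j\le i\le t$. For $i<t$, voter $(i,j)$ delegates to $(i+1,j)$ and $(i+1,j+1)$. Voter $(t,j)$ delegates to an active voter $a_j$ with ballot $\{c_j\}$. Each $(i,j)$ has $\lfloor t/i\rfloor$ followers who delegate only to her.

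For $i<t$, let $(i,j)$ send a fraction $j/(i+1)$ of her votes to $(i+1,j+1)$ and the rest to $(i+1,j)$. By induction, all voters in layer $i$ hold the same amount, which is at most $\frac1i\sum_{i'\le i}(i'+t)\le2t$. As in the previous proof, $\hh(1)\le2t$.

Under a confluent rule, the vote of $(1,1)$ follows a path to some $a_j$. This path and its followers contain $\sum_i(1+\lfloor t/i\rfloor)>t\ln t$ passive voters, all with ballot $\{c_j\}$. After the only arc into $a_j$ is redirected to another active voter, no passive voter has this ballot.
\end{proof}

\section{Algorithmic Results}

\paragraph{Preprocessing.}
We turn an election into a network. Each voter $v$ becomes an arc $(v^-,v^+)$ of cost $\cost(v)$. Each delegation $(u,v)$ becomes an arc $(u^+,v^-)$ of the same cost. There is a \emph{sink} $b$ for each ballot $b$ in use, and an arc $(v^+,b)$ of cost $\infty$ for each active voter $v$ with that ballot. Even when directions are ignored, a path between two different sinks must use a delegation arc, and hence an arc of finite cost.

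A \emph{flow} with \emph{supply} $\sigma\in[0,1]^V$ is a nonnegative function $f$ on the arcs with net outflow $\sigma(v)$ at each $v^-$ and zero at all other non-sink nodes. We write $f(b)$ for the amount entering sink $b$. The \emph{load} of an arc $e$ of finite cost is $f(e)/\cost(e)$. A flow is \emph{balanced} if its list of loads, sorted in decreasing order, is lexicographically smallest among flows with the same supply.

Every directed cycle contains a delegation arc, so canceling flow around a cycle improves the list. Hence balanced flows are acyclic, and by compactness one exists for every supply that admits a flow.

\subsection{An Optimal Rule}

The \emph{balanced rule} computes a balanced flow $f$ with supply $1$ at non-stranded voters and $0$ at stranded ones. Each non-stranded passive voter gets the average of her delegates' distributions, weighted by the flow on her out-arcs. Since $f$ is acyclic, this is well defined. It amounts to passing on all votes in the same proportions as $f$, so $T_b=f(b)$.

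\begin{theorem}\label{thm:main}
The balanced rule runs in polynomial time. Under it, in every election, an attack of cost $k$ moves at most $\hh(k)$ votes. Consequently, for every $\lambda>0$ the largest profit of an attack is exactly $\Delta(\lambda)$, which is the minimum over all rules.
\end{theorem}

\begin{proof}
The idea is to find a large part of the tally that can be delivered with small loads. We show that this part barely reacts to an attack, and that the remaining votes can only add to it.

Consider flows $f,f'$ with supplies $\sigma,\sigma'$, possibly in different networks, and extend both by zero to the union of the networks. A \emph{difference path} is a simple path that uses an arc forward only if $f'>f$ on it, and backward only if $f'<f$ on it. By flow decomposition, $f'-f$ is a positive combination of difference paths and of cycles of the same kind, where the paths run from nodes of positive net outflow to nodes of negative net outflow. In particular:
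\begin{itemize}
\item[(D)] The paths that start at a sink $b$ have total value $(f(b)-f'(b))^+$. Each ends at another sink or at a node $v^-$ with $\sigma'(v)<\sigma(v)$.
\end{itemize}

\begin{lemma}\label{lem:exchange}
If $f$ and $f'$ are balanced, then no difference path between two sinks consists only of arcs that lie in both networks with the same costs.
\end{lemma}

\begin{proof}
Suppose there is such a path. Let $A$ and $B$ be its forward and backward arcs of finite cost; they are not both empty. Let $\ell(\cdot)$ and $\ell'(\cdot)$ be the largest load in a set under $f$ and $f'$, with value $-\infty$ on the empty set.

If $\ell(A)<\ell(B)$, add a small multiple of the path to $f$. The supply is unchanged, all loads in $B$ fall, and all loads in $A$ stay below $\ell(B)$. This improves the sorted list, which is impossible. So $\ell(A)\ge\ell(B)$. The same argument for $f'$ and the reversed path gives $\ell'(B)\ge\ell'(A)$. Thus both sets are nonempty, and
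\[
\ell'(A)>\ell(A)\ge\ell(B)>\ell'(B)\ge\ell'(A),
\]
a contradiction.
\end{proof}

Together with (D), the lemma gives a monotonicity property:
\begin{itemize}
\item[(M)] If $f,f'$ are balanced in the same network and $\sigma\le\sigma'$, then $f(b)\le f'(b)$ for all sinks $b$.
\end{itemize}

\textbf{The light part of the tally.}
Fix $\lambda>0$ and an attack of cost $k$ that turns $\E$ into $\E'$. Call a flow \emph{light} if all its loads are at most $\lambda$. In the network of $\E$, take a light flow of maximum total supply, and let $g$ be a balanced flow with the same supply $\sigma$. Then $g$ is light too. Define $g'$ and $\sigma'$ likewise for $\E'$. Stranded voters have supply $0$ in every flow, so (M) gives
\begin{equation}\label{eq:dom}
T_b\ge g(b)\quad\text{and}\quad T'_b\ge g'(b)\qquad\text{for all sinks }b.
\end{equation}

To find the value of $g$, give each arc $e$ capacity $\lambda\cost(e)$, and add a source with an arc of capacity $1$ to each $v^-$. A minimal cut of finite capacity consists of the arcs representing some set $X$, together with the source arcs of the voters whom $X$ does not capture. By the max-flow min-cut theorem,
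\begin{equation}\label{eq:cut}
\sum_b g(b)=\min_X\bigl(\lambda\cost(X)+n-\capt(X)\bigr)=n-\Delta(\lambda).
\end{equation}

\begin{claim}\label{clm:stable}
$\sum_b\bigl(g(b)-g'(b)\bigr)^+\le\lambda k$.
\end{claim}

\begin{proof}
We may assume that no out-arc of a bribed voter is bought separately. Subdivide each redirected arc, in both networks, by a common new node. The first half keeps the cost and the second half costs $\infty$, so no load changes and Lemma~\ref{lem:exchange} still applies. Let $Z$ consist of these new nodes and the nodes $v^+$ of bribed voters. The two networks agree except for arcs leaving nodes of $Z$. Each $z\in Z$ has no supply and exactly one entering arc $e_z$, and $\sum_z\cost(e_z)\le k$.

Decompose $g'-g$, and suppose that a path starting at a sink avoids $Z$. It uses only common arcs, so by Lemma~\ref{lem:exchange} and (D) it ends at some $v^-$ with $\sigma'(v)<\sigma(v)\le1$. Subtract a small multiple of this path from $g'$. Each affected arc moves toward its value under $g$, so the result is a light flow. Its total supply exceeds that of $g'$, a contradiction. Hence every path that starts at a sink passes through $Z$.

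Now fix $z\in Z$. If $g'(e_z)\ge g(e_z)$, paths leave $z$ only forward along its out-arcs, so their total value is at most $g'(e_z)$. Otherwise they enter $z$ only backward along its out-arcs, so their total value is at most $g(e_z)$. Both bounds are at most $\lambda\cost(e_z)$. Summing over $Z$ and using (D) proves the claim.
\end{proof}

By \eqref{eq:dom}, \eqref{eq:cut}, and Claim~\ref{clm:stable},
\[
\sum_b\min\{T_b,T'_b\}\ge\sum_b\min\{g(b),g'(b)\}\ge n-\Delta(\lambda)-\lambda k.
\]
So the attack moves at most $\Delta(\lambda)+\lambda k$ votes, for every $\lambda>0$. This gives the bound $\hh(k)$ and, with Theorem~\ref{thm:capture}, the statement about profits.

\textbf{Running time.}
We fix the flow on the arcs of finite cost one at a time. In each round, a linear program finds the least $\mu$ such that some flow with the required supply agrees with the fixed values and has load at most $\mu$ on all unfixed arcs. Some unfixed arc has load $\mu$ in all such flows, since otherwise averaging would lower $\mu$. We find such an arc by linear programming and fix it. By induction, every balanced flow agrees with the fixed values and attains $\mu$. In the end, the values on the delegation arcs determine the flow.

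It remains to bound the sizes of the numbers. By max-flow min-cut, $\mu$ is either zero or an integer combination of $1$ and the fixed values, divided by the cost of a set of unfixed arcs. So each round multiplies the common denominator by at most the sum of all finite costs, and all numbers have polynomial length.
\end{proof}

\begin{corollary}
Under the balanced rule:
\begin{enumerate}
\item If $h(k)=\hh(k)$, no other rule concedes fewer votes to the best attack with budget $k$.
\item On every election in the family $\mathcal F(\E)$ of Theorem~\ref{thm:budget}, $k$ redirections move at most $\hh(k)$ votes, where $\hh$ refers to $\E$. This is optimal for the family up to a factor of $3$.
\item An approval winner who leads by more than $2\hh(k)$ survives every attack of cost at most $k$, and this condition can be checked in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
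Part 1 follows from Theorem~\ref{thm:capture}. For part 2, redirecting arcs to an active voter removes no arc from $\partial S$ when $S$ consists of passive voters, so it cannot increase $h$. For part 3, one moved vote changes a difference of scores by at most two. By \eqref{eq:cut}, $\hh(k)$ is the minimum of $n-\sum_v\sigma(v)+\lambda k$ over $\lambda\ge0$ and flows with loads at most $\lambda$, which is a linear program.
\end{proof}

\subsection{Following a Single Delegate}

We now remove the splitting of votes. For bounded out-degree, the factor in the first bound below matches Theorem~\ref{thm:conflower}. The rounding is that of Chen et al.~\cite{chen}, with its last step modified to bound the additive error in both directions.

\begin{theorem}\label{thm:conf}
There is a polynomial-time confluent rule such that, in every election with unit costs and out-degree at most $r$, any $k\ge1$ redirections change the count of each ballot by $O(r\log 2t)\,\hh(k)$ and move at most $(1+8rt)\,\hh(k)$ votes.
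\end{theorem}

\begin{proof}
We round the balanced flow using the following lemma.

\begin{lemma}\label{lem:round}
Let $L$ be the largest outflow of a passive voter in the balanced flow. In polynomial time, one can select delegates as required of a confluent rule so that each ballot's count lies between $T_b-2L$ and $T_b+L\log_{3/2}t$.
\end{lemma}

\begin{proof}
Discard the stranded voters and merge the active voters into $t$ sinks by ballot. Throughout, delete arcs without flow and merge parallel arcs. Let $e_b$ be the current count of $b$, including the voters merged into it, minus $T_b$. While passive voters remain, apply the first applicable step.

\emph{Step 1.} If a voter's only out-arc enters a sink, she selects a corresponding delegate and is merged into that sink.

\emph{Step 2.} Let $H$ be the current graph together with the reverse of every arc entering a sink. Suppose $H$ has a simple directed cycle of length at least three. Decrease the flow on its original arcs, and increase it at the same rate on the arcs that it uses in reverse, until an arc vanishes. No count changes, and no voter's outflow increases.

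\emph{Step 3.} Otherwise, take a strong component of $H$ that has no leaving arc and is reachable from a voter. It has at least two nodes, and all its simple cycles have length two. So it is a tree whose edges join voters to sinks. Since Step 1 fails, no voter is a leaf. Take a leaf sink $b$, its only in-neighbor $v$, and another sink $b'$ to which $v$ sends flow. If $e_{b'}>0$ and $e_{b'}\ge e_b+L$, move all flow from $(v,b')$ to $(v,b)$. Otherwise move all flow from $(v,b)$ to $(v,b')$ and \emph{retire} $b$, whose count is now final.

Each step removes a voter or an arc, and Step 3 moves at most $L$ votes. An unretired sink loses votes only when its error is positive or when it is being retired. So all errors are at least $-2L$.

For the upper bound, let $\psi(x)=(3/2)^{x^+/L}$, and let $\Psi$ be the sum of $\psi(e_b)$ over unretired sinks. Initially $\Psi=t$. The first kind of move does not increase $\Psi$, because $\psi$ is convex. In the second kind, $e_{b'}^+\le e_b^+ +L$. So the term of $b'$ grows by at most $\frac12\psi(e_{b'})\le\frac34\psi(e_b)$, while the term of $b$ disappears. Hence $\Psi\le t$ throughout, and no error exceeds $L\log_{3/2}t$.
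\end{proof}

It remains to bound $L$ in an election obtained from $\E$ by at most $k$ redirections. Let $S$ be a nonempty set of non-stranded passive voters there, with $j\ge1$ arcs to non-stranded voters outside $S$. The union of $S$ and the stranded voters has at most $j+k$ leaving arcs in $\E$. By concavity,
\[
|S|\le\hh(j+k)\le\tfrac{j+k}{k}\,\hh(k)\le2j\,\hh(k).
\]
By max-flow min-cut, all non-stranded votes can be delivered with loads at most $2\hh(k)$. So $L\le2r\hh(k)$, both before and after the attack. Each of the two roundings changes a count by $O(L\log 2t)$ and moves at most $2tL$ votes. The theorem now follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Protecting Individual Ballots}

A stable tally may hide many changes that cancel each other. Say that an attack \emph{changes} $\sum_v\operatorname{TV}(\pi_v,\pi'_v)$ individual ballots, where $\pi_v,\pi'_v$ are the distributions of $v$ before and after it, and $\operatorname{TV}$ is total variation distance. This is at least the number of votes moved, so Theorem~\ref{thm:capture} still applies.

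We bound this stronger measure with a different rule, in which voters buy access to ballots at market prices. It draws on Eisenberg--Gale flow markets~\cite{jv}, proportional allocation~\cite{azm}, and the comparison argument of Topkis~\cite{topkis}.

\begin{theorem}\label{thm:individual}
There is a rule, defined by a convex program, such that in every bribery-free election with $n\ge2$ voters, an attack of cost $k$ changes $O(t\log 2t\,\log n)\,(\hh(k)+1)$ individual ballots.
\end{theorem}

\begin{proof}
\textbf{The rule.}
Let $P$ be the set of passive voters. Put $\ell=\lceil\log_2n\rceil$, $\alpha=\ell\lceil\log_2 8t\rceil$, and $D=36n^2$, so that $t2^{-\alpha}\le1/n$. A \emph{price vector} $d$ assigns a number $d_b(v)\in[0,D]$ to each voter $v$ and each of the $t$ ballots $b$, with $d_b(v)=0$ if $v$ is active with ballot $b$. Define
\[
u(x)=\Bigl(\sum_b x_b^{-\alpha}\Bigr)^{-1/\alpha},\qquad
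C(d)=\sum_b\sum_{\text{arcs }(v,w)}\cost(v,w)\bigl(d_b(v)-d_b(w)\bigr)^+,
\]
and let $d$ minimize $F(d)=C(d)-\sum_{v\in P}\ln u(d(v))$.

The function $u$ is concave and homogeneous of degree one, and $u(x)\le\min_bx_b$. The function $-\ln u$ is strictly convex and tends to infinity as a coordinate tends to zero. We set the free prices of active voters to $D$, which cannot increase $F$. The minimizer is then unique, and positive on $P$.

Voter $v\in P$ draws ballot $b$ with probability $y_b(v)=\bigl(u(d(v))/d_b(v)\bigr)^\alpha$. If she cannot reach an active voter with the drawn ballot, she gets a fixed ballot that she can reach, or the empty one if she is stranded. This correction occurs only if $d_b(v)=D$. Indeed, raising $d_b$ to $D$ on all voters who cannot reach $b$ does not increase $C$, and it increases $u$ wherever it changes a price.

Let $\rho_b(v)=y_b(v)/d_b(v)$ for $v\in P$, and $\rho_b(v)=0$ otherwise. This is the gradient of $\sum_{v\in P}\ln u(d(v))$, so optimality gives
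\begin{equation}\label{eq:vi}
\langle\rho,x-d\rangle\le C(x)-C(d)\qquad\text{for every price vector }x.
\end{equation}
We bound the change by $O(\alpha t)(\Delta(\lambda)+\lambda k+1)$ for every $\lambda>0$. We may assume $k\ge1$ and $\lambda\le n$, since the bound is otherwise trivial. Write $\Delta=\Delta(\lambda)$ and $p(v)=\min_bd_b(v)$. Call $v\in P$ \emph{cheap} if $p(v)\le9\lambda$.

\begin{claim}\label{clm:cheap}
At most $2\Delta+1$ passive voters are not cheap, even if some voters are stranded.
\end{claim}

\begin{proof}
For $\theta>0$, let $S_b=\{v:d_b(v)>\theta\}$ and $H(\theta)=\bigcap_bS_b\subseteq P$. Apply \eqref{eq:vi} to the vector obtained by lowering all prices above $\theta$ by the same small amount. This gives
\[
\cost(\partial H(\theta))\le\sum_b\cost(\partial S_b)\le\frac1\theta\sum_{v\in P}\ \sum_{b:\,d_b(v)>\theta}y_b(v).
\]
For integers $j$, let $\theta_j=3\lambda(1+1/\ell)^j$ and $m_j=|H(\theta_j)|$. Take $\theta=\theta_j$. The inner sum is always at most $1$. If $p(v)\le\theta_{j-i}$ with $i\ge1$, it is at most $t(8t)^{-i}\le8^{-i}$, because $(1+1/\ell)^\alpha\ge8t$. Since $|H(\theta)|\le\Delta+\lambda\cost(\partial H(\theta))$, we obtain
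\[
m_j\le\Delta+\frac13\sum_{i\ge0}8^{-i}m_{j-i-1}\qquad(j\ge1).
\]
The bound $m_j\le2\Delta+n2^{-j}$ is trivial for $j\le0$. It follows for $j\ge1$ by induction, as the right side is then at most $\Delta+\frac{16}{21}\Delta+\frac89n2^{-j}$. Finally, take $j=\ell$ and note that $\theta_\ell<9\lambda$.
\end{proof}

\textbf{A common comparison point.}
Let $X$ be the set of redirected arcs, and put
\[
R(d)=\sum_b\sum_{(v,w)\in X}\cost(v,w)\min\{d_b(v),d_b(w)\}.
\]
Let $d^*$ minimize $F+R$, again with the free prices of active voters set to $D$, and define $y^*,\rho^*$ from $d^*$. Since $(x-x')^++\min\{x,x'\}=x$, the function $C^*=C+R$ does not depend on the heads of the arcs in $X$. So $d^*$ is the same before and after the attack. It satisfies \eqref{eq:vi} with $\rho^*$ and $C^*$.

The function $F$ is submodular: its arc terms are convex functions of differences, and the mixed second derivatives of $-\ln u$ are negative. Also, $R$ is nondecreasing. Writing $\wedge,\vee$ for coordinatewise minimum and maximum, we get
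\[
(F+R)(d\wedge d^*)\le F(d^*)+F(d)-F(d\vee d^*)+R(d^*)\le(F+R)(d^*).
\]
By uniqueness, $d^*\le d$. Write $u_v=u(d(v))$ and $u^*_v=u(d^*(v))$. Then $y^*_b(v)\ge y_b(v)(u_v^*/u_v)^\alpha$ for all $b$, and so
\begin{equation}\label{eq:tv}
\operatorname{TV}(y(v),y^*(v))\le1-(u_v^*/u_v)^\alpha\le\alpha\ln(u_v/u_v^*).
\end{equation}

\textbf{Summing the changes.}
Let $\Lambda=18\lambda$ and $\bar d=\min\{d,\Lambda\}$. We have $C(d)=C(\bar d)+C(d-\bar d)$. Thus \eqref{eq:vi} with $x=d-\bar d$ gives $C(\bar d)\le\langle\rho,\bar d\rangle\le|P|$.

Next take $x=\min\{d^*+\bar d,D\}$. The function $C^*$ is subadditive and does not increase under truncation, so
\[
\langle\rho^*,x-d^*\rangle\le C^*(\bar d)\le|P|+t\Lambda k.
\]
The vector $x-d^*$ differs from $\bar d$ only where $d^*>D-\Lambda$. These coordinates contribute at most $n\Lambda/(D-\Lambda)\le1$ to $\langle\rho^*,\bar d\rangle$. Hence $\langle\rho^*,\bar d\rangle\le|P|+t\Lambda k+1$.

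If $v$ is cheap, then $u(\bar d(v))^{-\alpha}\le(1+t2^{-\alpha})u_v^{-\alpha}$. Concavity and homogeneity give $u(\bar d(v))/u_v^*\le\langle\rho^*(v),\bar d(v)\rangle$. Using $\ln z\le z-1$, we obtain
\[
\ln(u_v/u_v^*)\le\langle\rho^*(v),\bar d(v)\rangle-1+1/n.
\]
By Claim~\ref{clm:cheap}, the sum over cheap voters is at most $t\Lambda k+2\Delta+3$. A cheap voter's draw is corrected with probability at most $t(9\lambda/D)^\alpha\le1/n$. Together with \eqref{eq:tv}, this gives
\[
\sum_{v\in P}\operatorname{TV}(\pi_v,y^*(v))\le\alpha(18t\lambda k+2\Delta+3)+2\Delta+2.
\]
The same argument applies to the election after the attack. Its value of $\Delta$ is at most $\Delta+\lambda k$, because each $\cost(\partial S)$ changes by at most $k$. The triangle inequality completes the proof.
\end{proof}

\subsection{Random Delegation Graphs}

Finally, we compare rules in the uniform delegation model of~\cite{fluid}. Voters arrive in order, and the first is active. Each later voter is active with probability $p\in(0,1)$, the \emph{turnout}. Otherwise she chooses $r$ earlier voters as delegates, independently and uniformly. The election has unit costs, and constants may depend on $p$.

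The approval function of~\cite{source} gives a voter the candidates approved by the largest number of her delegates, whom we count with multiplicity. The second part below exploits the lock-in known from nonlinear urns~\cite{urn}.

\begin{theorem}\label{thm:random}
In the uniform delegation model, for arbitrary ballots of the active voters:
\begin{enumerate}
\item If $r\ge2$, then with probability $1-o(1)$ we have $\hh(k)=O(k\ln(en/k))$ for all $1\le k\le n$. So under the balanced rule, moving any fixed fraction of the votes takes $\Omega(n)$ redirections.
\item Let $r=3$, $p<1/9$, $0<\delta\le1/2$, and let $n$ be large enough. Suppose that some active voter has ballot $\{c^\star\}$. With probability at least $1-\delta$, there are $O(\log(1/\delta))$ redirections after which the approval function gives at least $3n/4$ voters the ballot $\{c^\star\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
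Let $Y_s$ be the sum of the first $s$ terms of a sequence of indicator variables, and let $M_s$ be the sum of their conditional expectations given the past. For $\eta>0$, the sequence $(1+\eta)^{Y_s}e^{-\eta M_s}$ is a supermartingale, and $(1+\eta)^{1+\eta}\ge e^\eta$. The maximal inequality therefore gives
\begin{equation}\label{eq:mart}
\Pr[\,Y_s>(1+\eta)M_s+K\text{ for some }s\,]\le(1+\eta)^{-K}.
\end{equation}

\textbf{Part 1.} Choose $\eta$ so that $q=(1+\eta)(1-p)<1$. Fix a set $B$ of $k$ voters. In order of arrival, put a voter in $U$ if she is in $B$, or if she is passive and all her delegates are in $U$. Any set $S$ of passive voters whose leaving arcs have their tails in $B$ is contained in $U$.

Let $W_s$ count the members of $U$ among the first $s$ voters, and let $K\ge k$ be an integer. By \eqref{eq:mart}, except with probability $(1+\eta)^{-K}$, for all $s$ we have
\[
W_s\le A_s:=2K+q\sum_{i<s}(W_i/i)^2 .
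\]
Here $A_K\le3K$ and $A_{s+1}\le A_s(1+q/s)$, so $A_s=O(K^{1-q}s^q)$ for $s\ge K$. Hence $A_s\le s/4$ from some $s_0=\Theta(K)$ onward. From then on $A_{s+1}\le A_s(1+\frac1{4s})$, so $A_s=O(K^{3/4}s^{1/4})$. It follows that $\sum_{s\ge s_0}(W_s/s)^2=O(K)$, and thus $|U|=O(K)$. (This is trivial if $n\le s_0$.)

Choose $K=O(k\ln(en/k))$ with $(1+\eta)^{-K}\le(en/k)^{-3k}$. There are at most $(en/k)^k$ choices of $B$, and $(en/k)^k\ge n$. A union bound over $B$ and $k$ gives $h(k)=O(k\ln(en/k))$ with probability $1-o(1)$. This bound is concave and increasing on $[0,n]$, and $h\le n$ everywhere, so it also holds for $\hh$.

\textbf{Part 2.} Redirect all arcs of the first $K$ voters to an active voter with ballot $\{c^\star\}$. This costs at most $3K$ and creates no cycle. Call a passive voter \emph{good} if she is among the first $K$ voters or has at least two good delegates. By induction, good voters get $\{c^\star\}$. Now let $W_s$ count the voters among the first $s$ who are not good.

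For $s<K$, voter $s+1$ fails to be good with probability $p$. For $s\ge K$, she fails with probability $p+(1-p)(3x^2-2x^3)$, where $x=W_s/s$. If $x\le1/4$, this is at most $\varphi=p+\frac5{32}(1-p)$, and $\varphi<1/4$ because $p<1/9$. Choose $\eta,\zeta>0$ with $(1+\eta)\varphi=1/4-\zeta$, and let $K\ge2/\zeta$. By \eqref{eq:mart} and induction on $s\ge K$, except with probability $(1+\eta)^{-\zeta K/2}$ we have
\[
W_s\le1+(1/4-\zeta)s+\zeta K/2\le s/4.
\]
So $K=O(\log(1/\delta))$ suffices.
\end{proof}

\section{Outlook}

When costs are known and votes may be split, the least profit that must be conceded to a controller is a cut value of the delegation graph, and one rule attains it on every election. Several questions remain.
(1) We do not know whether the factor $\log n$ or the dependence on $t$ in Theorem~\ref{thm:individual} is necessary.
(2) For the total number of votes moved under confluent rules, our factors leave a gap between $\log t$ and $t$.
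(3) If the controller may redirect only along a social network, our guarantees persist but need not be optimal.
(4) It would be useful to know how much resistance is lost when the rule has only estimates of the costs, or must respect voters' rankings of their delegates.

\begin{thebibliography}{99}\small
\bibitem{azm} S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni. Proportional allocation: simple, distributed, and diverse matching with high entropy. ICML, 2018.
\bibitem{source} S.~Alouf-Heffetz, T.~Inamdar, P.~Jain, Y.~More, and N.~Talmon. Controlling delegations in liquid democracy. arXiv:2403.07558, 2024.
\bibitem{costs} S.~Alouf-Heffetz, \L.~Janeczko, G.~Lisowski, and G.~Papasotiropoulos. The cost perspective of liquid democracy: feasibility and control. arXiv:2502.02380, 2025.
\bibitem{btt} J.~Bartholdi, C.~Tovey, and M.~Trick. How hard is it to control an election? \emph{Math. Comput. Modelling} 16, 1992.
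\bibitem{bentert} M.~Bentert, N.~Boehmer, M.~Rymar, and H.~Tannenberg. Who won? Winner determination and robustness in liquid democracy. arXiv:2205.05482, 2022.
\bibitem{chen} J.~Chen, R.~Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram, and A.~Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. \emph{J. ACM} 54, 2007.
\bibitem{survey} P.~Faliszewski and J.~Rothe. Control and bribery in voting. In \emph{Handbook of Computational Social Choice}, 2016.
\bibitem{fm} A.~Frank and K.~Murota. Fair integral flows. arXiv:1907.02673.
\bibitem{fluid} P.~G\"olz, A.~Kahng, S.~Mackenzie, and A.~Procaccia. The fluid mechanics of liquid democracy. arXiv:1808.01906, 2018.
\bibitem{gv} F.~Granot and A.~Veinott. Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.} 10, 1985.
\bibitem{oblivious} M.~Hajiaghayi, R.~Kleinberg, T.~Leighton, and H.~R\"acke. Oblivious routing on node-capacitated and directed graphs. SODA, 2005.
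\bibitem{urn} B.~Hill, D.~Lane, and W.~Sudderth. A strong law for some generalized urn processes. \emph{Ann. Probab.} 8, 1980.
\bibitem{jv} K.~Jain and V.~Vazirani. Eisenberg--Gale markets: algorithms and structural properties. STOC, 2007.
\bibitem{lee} P.~Lee, V.~Misra, and D.~Rubenstein. Distributed algorithms for secure multipath routing in attack-resistant networks. \emph{IEEE/ACM Trans. Netw.} 15, 2007.
\bibitem{megiddo} N.~Megiddo. Optimal flows in networks with multiple sources and sinks. \emph{Math. Program.} 7, 1974.
\bibitem{rs} S.~Raskhodnikova and A.~Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS, 2016.
\bibitem{topkis} D.~Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{sumup} N.~Tran, B.~Min, J.~Li, and L.~Subramanian. Sybil-resilient online content voting. NSDI, 2009.
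\end{thebibliography}

\end{document}
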